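# APPROXIMATION OF DIRICHLET CONTROL PROBLEMS ON CURVED DOMAINS: THE LEADING ERROR TERM AND ITS REMOVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic Dirichlet control problem with box constraints is posed on a $C^2$ domain $\Omega\subset\mathbb R^n$ with connected boundary. The domain is replaced by a domain $\Omega_h$, such as an inscribed polygon, obtained by a displacement of size $O(h^2)$ and Lipschitz constant $O(h)$. For convex plane domains the optimal control is known to change by $O(h)$. Under the usual second order sufficient condition, we prove this bound without convexity and characterize when it can be improved to $o(h)$. Under strict complementarity we find the leading term of the error and its norm. This term is produced by a weight on $\partial\Omega_h$ that depends only on the geometry. When the weight is inserted in the control cost, the error becomes $o(h^{2-2/p})$ for data in $L^p$, with $2\le p<\infty$ and $p>n/2$, and $O(h^2)$ for smoother data and boundary. These two estimates need no complementarity assumption, and neither exponent can be increased.

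**Key words.** Dirichlet control, curved domains, error estimates, semilinear elliptic equations, Dirichlet-to-Neumann map

**AMS subject classifications.** 49J20, 49K40, 35J61

## 1. Introduction

This paper concerns the error made when a Dirichlet control problem (P) on a curved domain $\Omega$, with boundary $\Gamma$, is replaced by the same problem (P$_h$) on a nearby domain $\Omega_h$, with boundary $\Gamma_h$. Casas and Sokolowski [9, Theorem 5.1] treated polygons inscribed in a convex $C^2$ plane domain. Under a second order sufficient condition, they proved that the optimal controls $\bar u$ and $\bar u_h$ differ by $O(h)$ in $L^2(\Gamma)$, once the two boundaries are identified. Casas, Günther and Mateos [6] showed by an example that this order is attained. Our aim is to find the term of order $h$ and to remove it.

We work under the same second order condition, in a $C^2$ domain of $\mathbb R^n$ with connected boundary, convex or not. The data are in $L^p$, with $2\le p<\infty$ and $p>n/2$, and the admissible domains $\Omega_h$ include the polygons of [9]. Let $\nu$ and $\nu_h$ be the outward unit normals, and let $I$ be the set where the constraints on $\bar u$ are inactive. Under strict complementarity we prove
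$$\|\bar u-\bar u_h\|_{L^2(\Gamma)}=\|\bar u\,(\nu_h-\nu)\|_{L^2(I)}+o(h).$$
The source of this error is an oscillating factor $w_h$ in the normal derivative of the adjoint state. It is obtained from one Laplace problem in $\Omega_h$ and does not depend on the data of (P). If the control cost is weighted by $w_h$, we get a problem (Q$_h$) with the same domain, state equation and constraints as (P$_h$). Its solutions $\hat u_h$ near $\bar u$ satisfy
$$\|\bar u-\hat u_h\|_{L^2(\Gamma)}=o(h^{2-2/p}).$$
In the setting of [9] this requires no additional hypothesis. Under the regularity assumption (A3) below the error is $O(h^2)$. If $n\le3$ and a quantitative form of strict complementarity holds, the accuracy $o(h^{2-2/p})$ is also reached by post-processing the solution of (P$_h$).

Finite element errors are not considered here. For these see [8] for polygons and [11] for curved domains, where order $3/2$ is obtained for a linear-quadratic problem on special plane meshes. A different change of the cost, aimed at the behavior of the control at corners, is proposed in [7]. For boundary value problems, the geometric error is classically corrected by changing the boundary condition; see [3], and [5] for a recent version. The idea of an oscillating factor in the Poisson kernel, and its relevance to boundary control, come from the homogenization theory of Avellaneda and Lin [1] and of Kenig, Lin and Shen [16]. We also rely on a commutator estimate from [16, 18]. Post-processing through the projection formula goes back to [17].

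The plan is as follows. In §2 we formulate (P) and turn the second order condition into an error bound. The domains $\Omega_h$, the weight and the approximate problems are introduced in §3. In §4 we compare the states and the normal derivatives of the adjoint states, and prove convergence. The main results, Theorems 5.1 and 5.2, are in §5.

## 2. Control Problem (P)

Let $U=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\}$. We study
$$\text{(P)}\qquad \min_{u\in U}\ J(u)=\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2\,d\sigma,$$
where $y_u$ solves
$$-\Delta y+a(x,y)=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{2.1}$$
Two assumptions are in force throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain whose boundary $\Gamma$ is connected and of class $C^2$. Moreover $N>0$ and $-\infty<\alpha<\beta<\infty$.

**(A2)** $D$ is an open ball containing $\overline\Omega$, and $L,a:D\times\mathbb R\to\mathbb R$ are Carathéodory functions, of class $C^2$ in $y$. For some $p\in[2,\infty)$ with $p>n/2$ we have $L(\cdot,0)\in L^1(D)$ and $a(\cdot,0)\in L^p(D)$. Also $a_y\ge0$, and for every $M$ there are $F_M\in L^p(D)$ and $C_M$ with
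$$|L_y|\le F_M(x),\qquad |L_{yy}|+|a_y|+|a_{yy}|\le C_M\qquad\text{for }|y|\le M.$$

Data given only in $\Omega$ can be extended by zero, so the hypotheses of [9] imply (A1) and (A2). We write $\|\cdot\|_r$ for the norm of $L^r(\Gamma)$, and $\delta$ for the signed distance to $\Gamma$, positive in $\Omega$. We fix $m>2$ such that $H^{1/2}(\Gamma)\subset L^m(\Gamma)$, with $m\le p$ if $p>2$. Local solutions are understood in the sense of $L^2(\Gamma)$.

We first collect the linear theory that will be used. In a Lipschitz domain, $\mathcal Hv$ is the harmonic extension of $v$, and $\Lambda v=\partial_\nu\mathcal Hv$. The tangential gradient is $\nabla_T$, and $z^*$ is the nontangential maximal function of $z$.

**Theorem 2.1.** *Let $\omega$ be a bounded Lipschitz domain with connected boundary. The following statements hold, with constants that depend on $\omega$ only through its Lipschitz character.*

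(i) [10, 14, 15] *We have $\|\mathcal Hv\|_{L^\infty(\omega)}\le\|v\|_{L^\infty(\partial\omega)}$ and*
$$\|(\mathcal Hv)^*\|_{L^2(\partial\omega)}+\|\mathcal Hv\|_{H^{1/2}(\omega)}\le C\|v\|_{L^2(\partial\omega)},$$
$$\|(\nabla\mathcal Hv)^*\|_{L^2(\partial\omega)}+\|\mathcal Hv\|_{H^{3/2}(\omega)}\le C\|v\|_{H^1(\partial\omega)}.$$
*In the last case $\nabla\mathcal Hv$ has nontangential limits almost everywhere.*

(ii) [12, Theorem 2.10] *Let $1<r<\infty$. If the graphs describing $\partial\omega$ have Lipschitz constants below a positive threshold depending on $n$ and $r$, then*
$$\|\Lambda v\|_{L^r(\partial\omega)}\le C_r\|\nabla_Tv\|_{L^r(\partial\omega)}. \tag{2.2}$$

(iii) [18, Theorem 1.2 and Remark 1.4], see also [16, §5]. *For Lipschitz functions $\psi$ and $v$,*
$$\|\Lambda(\psi v)-\psi\Lambda v\|_{L^2(\partial\omega)}\le C\|\psi\|_{H^1(\partial\omega)}\|v\|_{L^\infty(\partial\omega)}. \tag{2.3}$$

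The condition $z=v$ on $\partial\omega$ always means $z-\mathcal Hv\in H^1_0(\omega)$. Suppose that $-\Delta z+cz=f\in L^2(\omega)$ and $z=v$ on $\partial\omega$, with $c\ge0$ bounded. The energy estimate, subtraction of a Newtonian potential and (i) give
$$\|z\|_{H^{1/2}(\omega)}\le C\big(\|f\|_{L^2(\omega)}+\|v\|_{L^2(\partial\omega)}\big), \tag{2.4}$$
$$\|z\|_{H^{3/2}(\omega)}+\|\partial_\nu z\|_{L^2(\partial\omega)}\le C\big(\|f\|_{L^2(\omega)}+\|v\|_{H^1(\partial\omega)}\big). \tag{2.5}$$
If $f=0$, Green's formula extends by density to all $v\in L^2(\partial\omega)$:
$$\int_\omega z(-\Delta\eta+c\eta)\,dx=-\int_{\partial\omega}v\,\partial_\nu\eta\,d\sigma\qquad\text{for }\eta\in H^1_0(\omega),\ \Delta\eta\in L^2(\omega). \tag{2.6}$$
In convex or $C^2$ domains, our solutions are therefore the solutions by transposition used in [8, 9].

The next facts are standard; compare [8]. By monotonicity and Stampacchia's truncation, applied to $y-\mathcal Hu$, equation (2.1) has a unique bounded solution. The adjoint state $\varphi_u\in W^{2,p}(\Omega)$ is defined by
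$$-\Delta\varphi+a_y(x,y_u)\varphi=L_y(x,y_u)\ \text{ in }\Omega,\qquad\varphi=0\ \text{ on }\Gamma. \tag{2.7}$$
Both $y_u$ and $\varphi_u$ are bounded uniformly in $u\in U$. As $\mathcal H:L^2(\Gamma)\to L^2(\Omega)$ is compact, the first term of $J$ is weakly continuous on $U$, and (P) has a solution. Put
$$b(u)=N^{-1}\partial_\nu\varphi_u,\qquad \Pi=\mathrm{Proj}_{[\alpha,\beta]}.$$
By (2.6), $J'(u)v=N\int_\Gamma(u-b(u))v\,d\sigma$. Hence a local solution $\bar u$ is *stationary*, that is,
$$\bar u=\Pi(\bar b),\qquad \bar b:=b(\bar u). \tag{2.8}$$

From now on $\bar u$ is a fixed stationary control, with state $\bar y$ and adjoint state $\bar\varphi$. Both $\bar b$ and $\bar u$ belong to $W^{1-1/p,p}(\Gamma)$. The following assumption is used only where it is mentioned.

**(A3)** The functions $F_M$ are bounded, and $\bar\varphi\in W^{2,\infty}(\Omega)$.

By Schauder theory, the condition on $\bar\varphi$ holds if $\Gamma$ is of class $C^{2,\lambda}$ for some $\lambda>0$ and $a_y$, $L_y$ are locally Hölder continuous on $\overline\Omega\times\mathbb R$.

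Define
$$I=\{x\in\Gamma:\alpha<\bar b(x)<\beta\},\qquad B=\{x\in\Gamma:\bar b(x)\in\{\alpha,\beta\}\}.$$
*Strict complementarity* means $\sigma(B)=0$. The directional derivative $\Pi'(\bar b;v)$ equals $v$ on $I$, $\max\{v,0\}$ where $\bar b=\alpha$, $\min\{v,0\}$ where $\bar b=\beta$, and $0$ elsewhere.

The critical cone $C_{\bar u}$ consists of all $v\in L^2(\Gamma)$ such that $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $\bar u\ne\bar b$. The second order condition of [9] is
$$J''(\bar u)v^2=\int_\Omega\big[L_{yy}(x,\bar y)-\bar\varphi\,a_{yy}(x,\bar y)\big]z_v^2\,dx+N\|v\|_2^2>0\quad\forall v\in C_{\bar u}\setminus\{0\}, \tag{2.9}$$
where $-\Delta z_v+a_y(x,\bar y)z_v=0$ in $\Omega$ and $z_v=v$ on $\Gamma$.

**Lemma 2.2.** *For $u\in U$ we have*
$$\|y_u-\bar y\|_{H^{1/2}(\Omega)}+\|\varphi_u-\bar\varphi\|_{H^2(\Omega)}\le C\|u-\bar u\|_2. \tag{2.10}$$
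*There are uniformly bounded linear operators $T_u:L^2(\Gamma)\to H^{1/2}(\Gamma)$ with $b(u)-\bar b=T_u(u-\bar u)$. They converge in norm to $T:=T_{\bar u}$ as $\|u-\bar u\|_2\to0$, and*
$$J''(\bar u)v^2=N\int_\Gamma v(v-Tv)\,d\sigma.$$
*Finally, for $1/2<s<1$,*
$$\|T_uv\|_2\le C_s\|v\|_{H^{-s}(\Gamma)},\qquad\|y_u-\bar y\|_{L^1(\Omega)}\le C_s\|u-\bar u\|_{H^{-s}(\Gamma)}. \tag{2.11}$$

*Proof.* With $y^t=\bar y+t(y_u-\bar y)$, set
$$c_1=\int_0^1a_y(x,y^t)\,dt,\qquad c_2=a_y(x,y_u),\qquad c_3=\int_0^1\big[L_{yy}(x,y^t)-\bar\varphi\,a_{yy}(x,y^t)\big]dt.$$
Given $v$, solve $-\Delta z+c_1z=0$ with $z=v$ on $\Gamma$, and then $-\Delta\eta+c_2\eta=c_3z$ in $H^1_0(\Omega)$. Put $T_uv=N^{-1}\partial_\nu\eta$. For $v=u-\bar u$ we get $z=y_u-\bar y$ and $\eta=\varphi_u-\bar\varphi$. So (2.4) and $H^2$ regularity give (2.10) and the bound on $T_u$.

The coefficients $c_i$ are uniformly bounded. As $u\to\bar u$ they converge in every $L^r(\Omega)$ with $r<\infty$. Since $z$ and $\eta$ are bounded by $C\|v\|_2$ in some $L^r(\Omega)$ with $r>2$, subtracting the equations gives $T_u\to T$ in norm. The formula for $J''$ follows from (2.6).

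To prove (2.11), let $0<t<1$ and let $-\Delta\zeta+c\zeta=f$, with $\zeta\in H^1_0(\Omega)$ and $c\ge0$ bounded. Hardy's inequality gives $\|\zeta/\delta\|_{L^2(\Omega)}\le C\|\delta f\|_{L^2(\Omega)}$. Hence
$$\|\delta^{1/2-t}\Delta\zeta\|_{L^2(\Omega)}\le C\|\delta^{1/2-t}f\|_{L^2(\Omega)}.$$
The function $|\delta|^{1-2t}$ is an $A_2$ weight. For such weights and $C^2$ domains, the weighted $H^2$ norm of $\zeta$ is bounded by the weighted $L^2$ norm of $\Delta\zeta$ [13]. The trace operator maps $H^1(\Omega;\delta^{1-2t}dx)$ into $H^t(\Gamma)$ [19]. Thus
$$\|\partial_\nu\zeta\|_{H^t(\Gamma)}\le C\|\delta^{1/2-t}f\|_{L^2(\Omega)}. \tag{2.12}$$
Taking $t=s$ and $c=c_1$ and using (2.6), we obtain by duality
$$\|\delta^{s-1/2}z\|_{L^2(\Omega)}\le C\|v\|_{H^{-s}(\Gamma)}.$$
The first inequality in (2.11) now follows from (2.12) with $t=1-s$, $c=c_2$ and $f=c_3z$. The second follows because $\delta^{1/2-s}\in L^2(\Omega)$. □

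We will use (2.9) mostly through an error bound, of a kind familiar in perturbation theory [2].

**Theorem 2.3.** *If (2.9) holds, then every $u\in U$ close enough to $\bar u$ in $L^2(\Gamma)$ satisfies*
$$\|u-\bar u\|_2\le C\|u-\Pi(b(u))\|_2. \tag{2.13}$$

*Proof.* Otherwise there are $u_k\in U$ with $0<t_k=\|u_k-\bar u\|_2\to0$ and $\|u_k-\Pi(b(u_k))\|_2=o(t_k)$. We may suppose that $v_k=(u_k-\bar u)/t_k\rightharpoonup v$ in $L^2(\Gamma)$. Since $T$ is compact on $L^2(\Gamma)$, we have $T_{u_k}v_k\to Tv$ strongly. By dominated convergence,
$$v_k=\frac{\Pi(\bar b+t_kTv)-\Pi(\bar b)}{t_k}+o(1)\longrightarrow\Pi'(\bar b;Tv)\quad\text{in }L^2(\Gamma).$$
Hence $\|v\|_2=1$ and $v=\Pi'(\bar b;Tv)$. This identity implies $v\in C_{\bar u}$ and $v(v-Tv)=0$ almost everywhere. So $J''(\bar u)v^2=0$, contrary to (2.9). □

In particular, (2.9) makes $\bar u$ an isolated stationary control. A local solution satisfying (2.9) is therefore strict.

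## 3. Control Problems (P$_h$) and (Q$_h$)

We consider domains
$$\Omega_h=G_h(\Omega),\qquad G_h=\mathrm{id}+V_h,\qquad |V_h|\le C_0h^2,\qquad \mathrm{Lip}(V_h)\le C_0h, \tag{3.1}$$
where $V_h:\mathbb R^n\to\mathbb R^n$. All statements below are for sufficiently small $h$, and the constants do not depend on $h$. The map $G_h$ is then bi-Lipschitz. We write $g_h:\Gamma_h\to\Gamma$ for the restriction of its inverse to $\Gamma_h=\partial\Omega_h$.

It suffices to know $V_h$ on $\Gamma$, because a Lipschitz extension can be truncated. This gives the two main examples.

1. Let $n=2$, and split $\Gamma$ into arcs $\Gamma^j$ of length $O(h)$ whose chords have lengths $h_j$. Each arc is the graph over its chord of a function $\phi_j$ with $|\phi_j|+h|\phi_j'|\le Ch^2$. The orthogonal projection of each arc onto its chord satisfies (3.1). For convex $\Omega$ we recover the polygons and the map $g_h$ of [9]. No lower bound on $h_j$ is needed.
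2. Let $\Gamma_h$ consist of shape regular simplices of diameter at most $h$ with vertices on $\Gamma$. Suppose that the nearest point projection $g_h=\mathrm{id}-\delta\nabla\delta$ maps $\Gamma_h$ bijectively onto $\Gamma$. Interpolation estimates give $|\delta|+h|\nabla_T\delta|\le Ch^2$ on each face, and (3.1) follows.

Given $\ell>0$, cover $\Gamma$ by finitely many cylinders in which it is a graph with Lipschitz constant at most $\ell/2$. For small $h$, the surface $\Gamma_h$ is a graph with constant at most $\ell$ in the same cylinders. So is the boundary of
$$\omega_h=\Omega\cap\Omega_h.$$
Thus Theorem 2.1 and (2.4)–(2.6) hold in $\Omega_h$ and $\omega_h$, uniformly in $h$. We write $\mathcal H_h$ and $\Lambda_h$ for the operators of $\Omega_h$, and keep $\mathcal H$ for $\Omega$.

*A function $v$ on $\Gamma_h$ is identified from now on with $v\circ g_h^{-1}$ on $\Gamma$.* The $L^r$ and $W^{1,r}$ norms on the two surfaces are uniformly equivalent. By (3.1),
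$$d\sigma_h=(1+O(h))\,d\sigma,\qquad|\nu_h-\nu|\le Ch,\qquad\nu_h\cdot\nu=1-\tfrac12|\nu_h-\nu|^2=1+O(h^2). \tag{3.2}$$
Let $\delta_h=\delta|_{\Gamma_h}$ and $\nu_T=\nu-(\nu\cdot\nu_h)\nu_h$. The function $\delta$ is $C^2$ near $\Gamma$, and $\nabla\delta=-\nu$ on $\Gamma$. Hence, on $\Gamma_h$,
$$|\delta_h|\le Ch^2,\qquad\nabla_T\delta_h=-\nu_T+O(h^2)=\nu_h-\nu+O(h^2). \tag{3.3}$$

The weight is defined by
$$\rho_h=\Lambda_h\delta_h,\qquad w_h=\mathrm{Proj}_{[1/2,\,3/2]}(1+\rho_h). \tag{3.4}$$
Thus $\rho_h$ is the normal derivative of the harmonic function in $\Omega_h$ whose boundary value is the gap between $\Gamma_h$ and $\Gamma$.

**Lemma 3.1.** *Let $1<r<\infty$ and $0\le\theta\le1$. Then*
$$\|w_h-1\|_r\le\|\rho_h\|_r\le Ch,\qquad\|w_h-1-\rho_h\|_r\le Ch^2, \tag{3.5}$$
$$\Big|\int_\Gamma(w_h-1)\psi\,d\sigma\Big|\le Ch^{1+\theta}\|\psi\|_{W^{\theta,r}(\Gamma)}. \tag{3.6}$$
*In particular $(w_h-1)/h\rightharpoonup0$ in $L^2(\Gamma)$. Moreover, for each fixed $\psi\in L^\infty(\Gamma)$,*
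$$\int_\Gamma\psi\,(w_h-1)^2\,d\sigma=\int_\Gamma\psi\,|\nu_h-\nu|^2\,d\sigma+o(h^2). \tag{3.7}$$

*Proof.* Estimate (3.5) follows from (2.2), (3.3) and $|w_h-1-\rho_h|\le2\rho_h^2$. It gives (3.6) for $\theta=0$. For Lipschitz $\psi$, the symmetry of $\Lambda_h$ and (2.2) yield
$$\Big|\int_{\Gamma_h}\rho_h\psi\,d\sigma_h\Big|=\Big|\int_{\Gamma_h}\delta_h\Lambda_h\psi\,d\sigma_h\Big|\le Ch^2\|\psi\|_{W^{1,r}(\Gamma)}.$$
Replacing $\rho_h\,d\sigma_h$ by $(w_h-1)\,d\sigma$ costs at most $Ch^2\|\psi\|_r$. This proves the case $\theta=1$, and the other cases follow by real interpolation.

The functions $h^{-2}[(w_h-1)^2-|\nu_h-\nu|^2]$ are bounded in $L^2(\Gamma)$, so it is enough to prove (3.7) for $\psi\in C^1(\Gamma)$. We use Rellich's identity. Choose $X\in C^1_c(\mathbb R^n;\mathbb R^n)$ with $X=\psi\nu$ on $\Gamma$, and let $z=\mathcal H_h\delta_h$. Since $z$ is harmonic, the divergence of $X|\nabla z|^2-2(X\cdot\nabla z)\nabla z$ is bounded by $C|\nabla z|^2$. Also
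$$\int_{\Omega_h}|\nabla z|^2\,dx=\int_{\Gamma_h}\delta_h\rho_h\,d\sigma_h=O(h^3).$$
On $\Gamma_h$ we have $X=\psi\nu_h+O(h)$ and $\|\nabla z\|_{L^2(\Gamma_h)}\le Ch$. The divergence theorem, which applies by Theorem 2.1(i), gives
$$\int_{\Gamma_h}\psi\,\big(|\nabla_T\delta_h|^2-\rho_h^2\big)\,d\sigma_h=O(h^3).$$
Now (3.7) follows from (3.2), (3.3) and (3.5). □

For $u\in U$, let $y_{h,u}$ and $\varphi_{h,u}$ solve (2.1) and (2.7) with $\Omega_h$ in place of $\Omega$. The two approximate problems are
$$(\mathrm P_h)\qquad\min_{u\in U}\ \int_{\Omega_h}L(x,y_{h,u})\,dx+\frac N2\int_{\Gamma_h}u^2\,d\sigma_h,$$
$$(\mathrm Q_h)\qquad\min_{u\in U}\ \int_{\Omega_h}L(x,y_{h,u})\,dx+\frac N2\int_{\Gamma_h}w_h\,u^2\,d\sigma_h.$$
Both have solutions, for the reasons given in §2. Put $b_h(u)=N^{-1}\partial_{\nu_h}\varphi_{h,u}$, which is in $L^2(\Gamma_h)$ by (2.5). By (2.6), local solutions $\bar u_h$ of (P$_h$) and $\hat u_h$ of (Q$_h$) are stationary, in the sense that
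$$\bar u_h=\Pi\big(b_h(\bar u_h)\big),\qquad\hat u_h=\Pi\big(b_h(\hat u_h)/w_h\big). \tag{3.8}$$
Stampacchia's estimate bounds all states and adjoint states by a constant $M$ independent of $h$ and $u\in U$. With $F=1+F_M$, we therefore have $|\Delta\varphi_u|\le CF$ and $|\Delta\varphi_{h,u}|\le CF$.

## 4. Convergence Analysis

Let $S_h=\{x:|\delta(x)|<C_1h^2\}$, with $C_1$ a large fixed constant. This strip has measure $O(h^2)$ and contains the symmetric difference of $\Omega$ and $\Omega_h$. We begin with three estimates related to it. The first is a localized form of [4, Lemma 1].

**Lemma 4.1.** *If $\omega\in\{\Omega,\Omega_h,\mathbb R^n\}$ and $z\in H^1(\omega)$, then*
$$\int_{\{x\in\Gamma:\ x,\,G_h(x)\in\overline\omega\}}|z(G_h(x))-z(x)|^2\,d\sigma\le Ch^2\|\nabla z\|^2_{L^2(\omega\cap S_h)}. \tag{4.1}$$
*If $\omega\in\{\Omega,\Omega_h\}$, then also*
$$\|\nabla z\|_{L^2(\omega\cap S_h)}\le Ch\big(\|\Delta z\|_{L^2(\omega)}+\|z\|_{H^1(\partial\omega)}\big). \tag{4.2}$$
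*If $\zeta\in H^1_0(\Omega_h)$ and $\Delta\zeta\in L^2(\Omega_h)$, then*
$$\|\partial_{\nu_h}\zeta\|_2\le C\big(\|\Delta\zeta\|_{L^2(\omega_h)}+h\|\Delta\zeta\|_{L^2(\Omega_h\setminus\Omega)}\big). \tag{4.3}$$

*Proof.* Cover $\Gamma$ by surface balls $E_j$ of radius $h^2$ whose centers are $h^2$-separated. Around each center take a coordinate cylinder $K_j$ whose radius and height are fixed multiples of $h^2$. We choose these multiples so that $K_j$ contains $E_j$ and $G_h(E_j)$, and so that $\Gamma$ and $\Gamma_h$ cross $K_j$ as graphs within its middle half. The cylinders have bounded overlap, and they lie in $S_h$ if $C_1$ is large.

Let $z_j$ be the mean of $z$ over $\omega\cap K_j$. The scaled trace and Poincaré inequalities give
$$\int_{(\Gamma\cup\Gamma_h)\cap\overline\omega\cap K_j}|z-z_j|^2\le Ch^2\int_{\omega\cap K_j}|\nabla z|^2\,dx.$$
The triangle inequality and summation over $j$ prove (4.1).

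Integration across the strip gives
$$\|z\|_{L^2(\omega\cap S_h)}\le Ch\|z^*\|_{L^2(\partial\omega)},\qquad\|z\|_{L^2(S_h)}\le Ch\|z\|_{H^1(D)}.$$
For (4.2), write $z$ as a Newtonian potential, which is in $H^2(D)$, plus a harmonic function. Apply these two inequalities to the gradients and use Theorem 2.1(i). The first inequality also gives $\|\mathcal H_hv\|_{L^2(\Omega_h\setminus\Omega)}\le Ch\|v\|_2$, so (4.3) follows from (2.6) by duality. □

The next theorem shows that the change of domain multiplies normal derivatives by $w_h$, up to a small remainder.

**Theorem 4.2.** *Let $\varphi\in H^2(\mathbb R^n)$ vanish on $\Gamma$, and put $q=\partial_\nu\varphi$. Let $\varphi_h\in H^1_0(\Omega_h)$ with $\Delta\varphi_h\in L^2(\Omega_h)$. For every Lipschitz function $\psi$ on $\Gamma$,*
$$\begin{aligned}\|\partial_{\nu_h}\varphi_h-w_hq\|_2\le C\big\{&\|\Delta(\varphi_h-\varphi)\|_{L^2(\omega_h)}+h\|\Delta\varphi_h\|_{L^2(\Omega_h\setminus\Omega)}+h\|\nabla^2\varphi\|_{L^2(S_h)}\\&+h^2\|\varphi\|_{H^2(\mathbb R^n)}+h\|q-\psi\|_m+h^2\|\psi\|_{H^1(\Gamma)}\big\}.\end{aligned} \tag{4.4}$$

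*Proof.* Let $v=\varphi|_{\Gamma_h}\in H^1(\Gamma_h)$. By (4.3), applied to $\varphi_h-(\varphi-\mathcal H_hv)$, we may suppose that $\varphi_h=\varphi-\mathcal H_hv$. Then, on $\Gamma_h$,
$$\begin{aligned}\partial_{\nu_h}\varphi_h-w_hq={}&[\nu_h\cdot\nabla\varphi-q]-\Lambda_h(v+\psi\delta_h)+[\Lambda_h(\psi\delta_h)-\psi\Lambda_h\delta_h]\\&+(\psi-q)\rho_h+(1+\rho_h-w_h)q.\end{aligned}$$
We estimate the five terms in $L^2$.

Since $\nabla\varphi=q\nu$ on $\Gamma$, inequality (4.1) gives $\nabla\varphi=q\nu+e$ on $\Gamma_h$, with $\|e\|_2\le Ch\|\nabla^2\varphi\|_{L^2(S_h)}$. By (3.2), the first term is at most $\|e\|_2+Ch^2\|q\|_2$.

The tangential gradient of $v$ is $q\nu_T+O(|e|)$. So (3.3) gives
$$\nabla_T(v+\psi\delta_h)=(\psi-q)\nabla_T\delta_h+\delta_h\nabla_T\psi+O(h^2|q|+|e|).$$
By (2.2), the second term is at most
$$C\big(h\|q-\psi\|_2+h^2\|\psi\|_{H^1(\Gamma)}+h^2\|q\|_2+\|e\|_2\big).$$

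By (2.3), the third term is at most $Ch^2\|\psi\|_{H^1(\Gamma)}$. By (3.5) and Hölder's inequality, the last two are at most $Ch\|q-\psi\|_m$ and $Ch^2\|q\|_m$. Since $\|q\|_m\le C\|\varphi\|_{H^2(\mathbb R^n)}$, the proof is complete. □

Functions in $H^2(\Omega)$ will be extended to $\mathbb R^n$ by Stein's operator, which is linear and bounded in $W^{2,r}$ for $1\le r\le\infty$. We measure the remainders by
$$\begin{aligned}\varepsilon_h={}&h^2+h\big\|F+|\nabla^2\bar\varphi|\big\|_{L^2(S_h)}+\inf_\psi\big\{h\|\bar b-\psi\|_m+h^2\|\psi\|_{H^1(\Gamma)}\big\}\\&+\inf_\psi\big\{\|\bar u-\psi\|_2+h^2\|\psi\|_{H^1(\Gamma)}\big\},\end{aligned} \tag{4.5}$$
where the infima are over Lipschitz functions. We claim that
$$\varepsilon_h=o(h^{2-2/p}),\qquad\text{and}\qquad\varepsilon_h\le Ch^2\ \text{ under (A3)}. \tag{4.6}$$

By Hölder's inequality, the second term in (4.5) is at most $Ch^{2-2/p}\|F+|\nabla^2\bar\varphi|\|_{L^p(S_h)}$, and this norm tends to zero. Since $W^{1-1/p,p}=(L^p,W^{1,p})_{1-1/p,p}$, every $v$ in this space satisfies
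$$\inf_\psi\{\|v-\psi\|_p+t\|\psi\|_{W^{1,p}(\Gamma)}\}=o(t^{1-1/p})\quad\text{as }t\to0.$$
With $t=h^2$ this bounds the second infimum, and also the first when $p>2$. When $p=2$, the first infimum is $o(h)$ because Lipschitz functions are dense in $L^m(\Gamma)$. Under (A3) the second term is $O(h^2)$, and we may take $\psi=\bar b$ and $\psi=\bar u$ in the infima. This proves (4.6).

**Theorem 4.3.** *For every $u\in U$,*
$$\|y_u-y_{h,u}\|_{L^2(\omega_h)}+\|\varphi_u-\varphi_{h,u}\|_{H^{1/2}(\omega_h)}+\|b_h(u)-w_hb(u)\|_2\le C\big(\varepsilon_h+h\|u-\bar u\|_2\big), \tag{4.7}$$
$$\|\bar y-y_{h,u}\|_{H^{1/2}(\omega_h)}+\|\bar\varphi-\varphi_{h,u}\|_{H^{1/2}(\omega_h)}\le C\big(\varepsilon_h+\|u-\bar u\|_2\big). \tag{4.8}$$

*Proof. Step 1. Functions with the same boundary values.* Let $z\in H^1(\Omega)$ and $z_h\in H^1(\Omega_h)$ have the same trace $v\in H^1(\Gamma)$, under our identification. A point of $\partial\omega_h$ is either of the form $G_h(x)\in\overline\Omega$ or of the form $x\in\overline{\Omega}_h$, with $x\in\Gamma$. At such a point, $z-z_h$ equals $z(G_h(x))-z(x)$ or $z_h(G_h(x))-z_h(x)$, respectively. So (4.1) and (4.2) give
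$$\|z-z_h\|_{L^2(\partial\omega_h)}\le Ch^2\big(\|v\|_{H^1(\Gamma)}+\|\Delta z\|_{L^2(\Omega)}+\|\Delta z_h\|_{L^2(\Omega_h)}\big). \tag{4.9}$$

*Step 2. Harmonic extensions.* Put $Z_hv=\mathcal Hv-\mathcal H_hv$ in $\omega_h$. Then
$$\|Z_hv\|_{H^{1/2}(\omega_h)}\le C\min\{\|v\|_2,\ h^2\|v\|_{H^1(\Gamma)}\},\qquad\|Z_hv\|_{L^2(\omega_h)}\le Ch\|v\|_2. \tag{4.10}$$
The first estimate follows from (2.4) and (4.9). For the second, extend $f\in L^2(\omega_h)$ by zero. Solve $-\Delta\varphi=f$ in $H^1_0(\Omega)$ and $-\Delta\varphi_h=f$ in $H^1_0(\Omega_h)$. Theorem 4.2 with $\psi=0$, together with (3.5), gives $\|\partial_{\nu_h}\varphi_h-\partial_\nu\varphi\|_2\le Ch\|f\|_{L^2(\omega_h)}$. By (2.6) and (3.2),
$$\int_{\omega_h}fZ_hv\,dx=\int_{\Gamma_h}v\,\partial_{\nu_h}\varphi_h\,d\sigma_h-\int_\Gamma v\,\partial_\nu\varphi\,d\sigma\le Ch\|f\|_{L^2(\omega_h)}\|v\|_2.$$
This proves (4.10). Writing $u=\psi+(\bar u-\psi)+(u-\bar u)$ and minimizing over $\psi$, we deduce
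$$\|Z_hu\|_{L^2(\omega_h)}\le C(\varepsilon_h+h\|u-\bar u\|_2),\qquad\|Z_hu\|_{H^{1/2}(\omega_h)}\le C(\varepsilon_h+\|u-\bar u\|_2).$$

*Step 3. States.* The functions $y_u-\mathcal Hu$ and $y_{h,u}-\mathcal H_hu$ have zero traces, and their Laplacians are bounded in $L^2$. By (4.9), their difference $\zeta$ is $O(h^2)$ in $L^2(\partial\omega_h)$. It satisfies $-\Delta\zeta+c\zeta=-cZ_hu$ in $\omega_h$, with $c\ge0$ uniformly bounded. So (2.4) gives
$$\|\zeta\|_{H^{1/2}(\omega_h)}\le C\big(h^2+\|Z_hu\|_{L^2(\omega_h)}\big).$$
Since $y_u-y_{h,u}=Z_hu+\zeta$, both estimates of the states follow from Step 2 and (2.10).

*Step 4. Adjoint states.* The function $\eta=\varphi_u-\varphi_{h,u}$ is $O(h^2)$ in $L^2(\partial\omega_h)$, by (4.9). It satisfies $|-\Delta\eta+a_y(x,y_u)\eta|\le C|y_u-y_{h,u}|$ in $\omega_h$. Therefore
$$\|\eta\|_{H^{1/2}(\omega_h)}+\|\Delta\eta\|_{L^2(\omega_h)}\le C(\varepsilon_h+h\|u-\bar u\|_2).$$
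With (2.10), this completes (4.8).

Finally, apply (4.4) to $\varphi_u$ and $\varphi_{h,u}$. Its first term has just been estimated, and its second is at most $Ch\|F\|_{L^2(S_h)}$. By (2.10), replacing $\varphi_u$ by $\bar\varphi$ in the other terms costs at most $Ch\|u-\bar u\|_2$. Minimizing over $\psi$ gives (4.7). □

The convergence of the controls now follows by localization, as in [9, Theorems 4.4 and 4.5].

**Theorem 4.4.** *Consider either (P$_h$) or (Q$_h$). Every sequence of global solutions with $h\to0$ has a subsequence converging in $L^2(\Gamma)$ to a global solution of (P). Every strict local solution of (P) is the $L^2(\Gamma)$ limit of a family of local solutions.*

*Proof.* By (4.7), (3.2), (3.5) and (A2), both approximate costs converge to $J$ uniformly on $U$. For the first assertion let $K=U$. For the second, let $K$ be the intersection of $U$ with a closed ball around the strict local solution, so small that this solution is the only minimizer of $J$ on $K$.

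Minimizers $u_h$ of the approximate cost on $K$ exist, and they form a minimizing family for $J$ on $K$. Every weak limit $\tilde u$ therefore minimizes $J$ on $K$, and $J(u_h)\to J(\tilde u)$. The first term of $J$ is weakly continuous, so $\|u_h\|_2\to\|\tilde u\|_2$ along the subsequence, and the convergence is strong. In the second case the whole family converges to the center of the ball. Hence the ball constraint is inactive for small $h$. □

## 5. Error Estimates

In this section $\bar u$ is a stationary control satisfying (2.9), and the domains satisfy (3.1). We let $\bar u_h$ and $\hat u_h$ be stationary controls of (P$_h$) and (Q$_h$) that converge to $\bar u$ in $L^2(\Gamma)$. If $\bar u$ is a local solution, such families exist by Theorems 2.3 and 4.4. The associated states and adjoint states are denoted by $\bar y_h,\bar\varphi_h$ and $\hat y_h,\hat\varphi_h$.

**Theorem 5.1.** *Under these assumptions, the following statements hold for (P$_h$).*

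(i) *We have*
$$\|\bar u-\bar u_h\|_2+\|\bar y-\bar y_h\|_{H^{1/2}(\omega_h)}+\|\bar\varphi-\bar\varphi_h\|_{H^{1/2}(\omega_h)}\le Ch. \tag{5.1}$$
*Moreover, $\|\bar u-\bar u_h\|_2=o(h)$ if and only if $\|\bar u(\nu_h-\nu)\|_{L^2(I\cup B)}=o(h)$.*

(ii) *If $\sigma(B)=0$, then*
$$\|\bar u_h-\bar u-\chi_I(w_h-1)\bar u\|_2=o(h),\qquad\|\bar u-\bar u_h\|_2=\|\bar u(\nu_h-\nu)\|_{L^2(I)}+o(h). \tag{5.2}$$

(iii) *If $n\le3$ and*
$$\sigma\big(\{x\in\Gamma:\mathrm{dist}(\bar b(x),\{\alpha,\beta\})\le t\}\big)\le Ct\qquad\forall t>0, \tag{5.3}$$
*then*
$$\|\bar u_h-\Pi(w_h\bar b)\|_2+\Big\|\bar u-\Pi\Big(\frac{\partial_{\nu_h}\bar\varphi_h}{Nw_h}\Big)\Big\|_2+\|\bar y-\bar y_h\|_{L^1(\omega_h)}=o(h^{2-2/p}). \tag{5.4}$$

Condition (5.3) holds, for instance, if $\bar b\in C^1(\Gamma)$ and $\alpha$, $\beta$ are regular values of $\bar b$. The weighted problem needs no condition of this kind and no restriction on $n$.

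**Theorem 5.2.** *Under the assumptions at the beginning of this section,*
$$\|\bar u-\hat u_h\|_2+\|\bar y-\hat y_h\|_{H^{1/2}(\omega_h)}+\|\bar\varphi-\hat\varphi_h\|_{H^{1/2}(\omega_h)}\le C\varepsilon_h=o(h^{2-2/p}). \tag{5.5}$$
*If (A3) holds as well, the left-hand side is at most $Ch^2$.*

For (5.4) we need to know that the corrector
$$c_h=\Pi(w_h\bar b)-\bar u$$
is small in a negative norm.

**Lemma 5.3.** *If $n\le3$ and (5.3) holds, there are $s\in(1/2,1)$ and $\theta>1-2/p$ such that $\|c_h\|_{H^{-s}(\Gamma)}\le Ch^{1+\theta}$.*

*Proof.* Put $\gamma=1-2/(p+1)$. Choose $\theta\in(1-2/p,\gamma)$, and then $1<r<r_1<2$ with $\theta<\gamma/r_1$. Define $r_2$ by $1/r=1/r_1+1/r_2$, and let $r'$ be conjugate to $r$. Since $\Gamma$ has dimension at most two, there is $s\in(\max\{\theta,1/2\},1)$ with $H^s(\Gamma)\subset L^{r_2}(\Gamma)\cap L^{r'}(\Gamma)$. Write
$$k=\chi_I\bar u,\qquad \ell=\mathrm{dist}(\bar b,\{\alpha,\beta\}),\qquad c_h=(w_h-1)k+e_h.$$

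*Step 1. The term $e_h$.* Let $R=\max\{|\alpha|,|\beta|\}$. Where $|\bar b|>2R$ we have $c_h=k=0$, because $w_h\ge1/2$. Elsewhere $|e_h|\le3R|w_h-1|$, and $e_h=0$ unless $\ell\le2R|w_h-1|$.

Let $\lambda=(1+\theta)/(1+1/r)$, which is less than $1$. By (5.3), the set $\{|w_h-1|\le h^\lambda\}$ contributes at most $Ch^{\lambda(1+1/r)}=Ch^{1+\theta}$ to $\|e_h\|_r$. By (3.5) and Chebyshev's inequality, its complement has measure $O(h^{(1-\lambda)t})$ for every finite $t$. As $e_h$ is uniformly bounded, we conclude that
$$\|e_h\|_{H^{-s}(\Gamma)}\le C\|e_h\|_r\le Ch^{1+\theta}.$$

*Step 2. The term $(w_h-1)k$.* We work in local charts and write $[v]_\tau=v(\cdot+\tau)-v$ for small $\tau$. Since $\bar b\in W^{1-1/p,p}(\Gamma)$, we have $\|[\bar b]_\tau\|_p^p\le C|\tau|^{p-1}$. If $[\chi_I]_\tau\ne0$ at a point, then $\ell\le|[\bar b]_\tau|$ there. Hence, for all $t>0$,
$$\|[\chi_I]_\tau\|_1\le C\big(t+t^{-p}|\tau|^{p-1}\big).$$
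Take $t=|\tau|^\gamma$ and use $|[\bar u]_\tau|\le|[\bar b]_\tau|$. This gives $\|[k]_\tau\|_1\le C|\tau|^\gamma$. As $k$ is bounded, $\|[k]_\tau\|_{r_1}\le C|\tau|^{\gamma/r_1}$. For $\psi\in H^s(\Gamma)$ it follows that
$$\|[k\psi]_\tau\|_r\le\|k\|_\infty\|[\psi]_\tau\|_r+\|[k]_\tau\|_{r_1}\|\psi\|_{r_2}\le C\big(|\tau|^s+|\tau|^{\gamma/r_1}\big)\|\psi\|_{H^s(\Gamma)}.$$
Both exponents exceed $\theta$, so $\|k\psi\|_{W^{\theta,r}(\Gamma)}\le C\|\psi\|_{H^s(\Gamma)}$. Now (3.6) gives $\|(w_h-1)k\|_{H^{-s}(\Gamma)}\le Ch^{1+\theta}$. □

*Proof of Theorem 5.1. Step 1. The first order estimate.* The functions $b(u)$, $u\in U$, are bounded in $L^m(\Gamma)$. By (3.8), (4.6), (4.7) and (3.5),
$$\|\bar u_h-\Pi(b(\bar u_h))\|_2\le\|b_h(\bar u_h)-w_hb(\bar u_h)\|_2+\|(w_h-1)b(\bar u_h)\|_2\le Ch.$$
So (5.1) follows from (2.13) and (4.8). Set
$$T_h=T_{\bar u_h},\qquad\xi_h=b(\bar u_h)-\bar b=T_h(\bar u_h-\bar u),\qquad\mu_h=(w_h-1)\bar b.$$
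Then $\|\xi_h\|_m\le Ch$, and so $\|(w_h-1)\xi_h\|_2\le Ch^2$. Using (4.7) again, we get
$$\bar u_h=\Pi(\bar b+\mu_h+\xi_h)+r_h,\qquad\|r_h\|_2\le C\varepsilon_h=o(h). \tag{5.6}$$

*Step 2. The criterion in (i).* If $\|\eta_h\|_r\le Ch$ for some $r>2$, then
$$\|\Pi(\bar b+\eta_h)-\bar u-\Pi'(\bar b;\eta_h)\|_2=o(h). \tag{5.7}$$
Indeed, the function inside the norm is bounded by $2|\eta_h|$. It vanishes unless $|\eta_h|$ is at least the positive distance from $\bar b$ to $\{\alpha,\beta\}\setminus\{\bar b\}$. This happens on a set whose measure tends to zero, so Hölder's inequality gives (5.7). We may take $\eta_h$ to be $\mu_h$, $\xi_h$ or their sum.

Next, $\bar b=\bar u$ on $I\cup B$. So (3.7) with $\psi=\chi_E\bar u^2$ gives
$$\|\mu_h\|_{L^2(E)}=\|\bar u(\nu_h-\nu)\|_{L^2(E)}+o(h)\qquad\text{for }E=I\text{ and }E=I\cup B. \tag{5.8}$$
From (2.13), (5.6) and (5.7) we obtain
$$\|\bar u-\bar u_h\|_2\le C\|\Pi'(\bar b;\mu_h+\xi_h)-\Pi'(\bar b;\xi_h)\|_2+o(h)\le C\|\mu_h\|_{L^2(I\cup B)}+o(h).$$
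With (5.8), this proves the "if" part.

Conversely, suppose that $\|\bar u-\bar u_h\|_2=o(h)$. Then $\|\xi_h\|_2=o(h)$, so (5.6) and (5.7) give $\|\Pi'(\bar b;\mu_h)\|_2=o(h)$. In particular $\|\mu_h\|_{L^2(I)}=o(h)$.

On $\{\bar b=\alpha\}$, the integral of $\max\{\mu_h,0\}$ is therefore $o(h)$. So is the integral of $\mu_h$, because $(w_h-1)/h\rightharpoonup0$. Hence the integral of $|\mu_h|$ over this set is $o(h)$. The set $\{\bar b=\beta\}$ is treated in the same way, so $\|\mu_h\|_{L^1(B)}=o(h)$. Since $\mu_h/h$ is bounded in some $L^r(\Gamma)$ with $r>2$, we also have $\|\mu_h\|_{L^2(B)}=o(h)$. By (5.8), this completes (i).

*Step 3. Proof of (ii).* Let $v_h=\bar u_h-\Pi(w_h\bar b)$, so that $\bar u_h-\bar u=c_h+v_h$. By (5.6), $v_h=\vartheta_h\xi_h+r_h$, where
$$\vartheta_h=\int_0^1\chi_{(\alpha,\beta)}(\bar b+\mu_h+t\xi_h)\,dt.$$
Equivalently,
$$(\mathrm{Id}-\vartheta_hT_h)v_h=\vartheta_hT_hc_h+r_h.$$
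We have $0\le\vartheta_h\le1$, and $\vartheta_h\to\chi_I$ in measure because $\sigma(B)=0$. Since $T_h\to T$ in norm from $L^2(\Gamma)$ to $L^m(\Gamma)$, it follows that $\vartheta_hT_h\to\chi_IT$ in the operator norm of $L^2(\Gamma)$.

If $v=\chi_ITv$, then $v\in C_{\bar u}$ and $J''(\bar u)v^2=0$, so $v=0$ by (2.9). By the Fredholm alternative, $\mathrm{Id}-\chi_IT$ is invertible. The operators $\mathrm{Id}-\vartheta_hT_h$ therefore have uniformly bounded inverses. Now (2.11) gives
$$\|v_h\|_2\le C_s\big(\varepsilon_h+\|c_h\|_{H^{-s}(\Gamma)}\big),\qquad1/2<s<1. \tag{5.9}$$

By (5.7), $\|c_h-\chi_I\mu_h\|_2=o(h)$. Hence $c_h/h$ tends to zero weakly in $L^2(\Gamma)$, and so strongly in $H^{-s}(\Gamma)$. Then (5.9) gives $\|v_h\|_2=o(h)$. This proves the first relation in (5.2), and (5.8) gives the second.

*Step 4. Proof of (iii).* Condition (5.3) implies $\sigma(B)=0$. By (5.9), Lemma 5.3 and (4.6), both $\|v_h\|_2$ and $\|\bar u_h-\bar u\|_{H^{-s}(\Gamma)}$ are $o(h^{2-2/p})$. This bounds the first term of (5.4). By (2.11), the same bound holds for $\|\xi_h\|_2$ and $\|y_{\bar u_h}-\bar y\|_{L^1(\Omega)}$. The other two terms of (5.4) are now estimated by (4.7) and
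$$\|\bar u-\Pi(b_h(\bar u_h)/w_h)\|_2\le\|\xi_h\|_2+2\|b_h(\bar u_h)-w_hb(\bar u_h)\|_2.\qquad\square$$

*Proof of Theorem 5.2.* By (2.13), (3.8), (4.7) and $w_h\ge1/2$,
$$\|\bar u-\hat u_h\|_2\le C\big\|\Pi(b_h(\hat u_h)/w_h)-\Pi(b(\hat u_h))\big\|_2\le C\big(\varepsilon_h+h\|\bar u-\hat u_h\|_2\big).$$
For small $h$ the last term is absorbed by the left-hand side. The theorem follows from (4.8) and (4.6). □

For polygons, (5.2) can be written in terms of the curvature $\kappa$ of $\Gamma$.

**Corollary 5.4.** *Let $n=2$, let $\Omega_h$ be the inscribed polygons of §3, and suppose that $\sigma(B)=0$. Then*
$$\|\bar u-\bar u_h\|_2^2=\frac1{12}\sum_jh_j^2\int_{\Gamma^j\cap I}\kappa^2\bar u^2\,d\sigma+o(h^2).$$
*If moreover $\min_jh_j\ge ch$ for some $c>0$, the order of convergence is exactly one unless $\kappa\bar u=0$ almost everywhere in $I$.*

*Proof.* We have $\phi_j(0)=\phi_j(h_j)=0$, and $\kappa$ is uniformly continuous. So, uniformly in $j$ and $t\in[0,h_j]$,
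$$|\nu_h-\nu|=|\phi_j'(t)|+O(h^2)=|\kappa|\,|t-h_j/2|+o(h).$$
Consider the function equal to $h^{-2}(|\nu_h-\nu|^2-\kappa^2h_j^2/12)$ on $\Gamma^j$. It is uniformly bounded, and its means over the arcs tend to zero uniformly. Hence it tends to zero weakly* in $L^\infty(\Gamma)$. Test it with $\chi_I\bar u^2$ and use (5.2). □

**Remark 5.5.** If $\Omega_h\subset\Omega$, the adjoint states can also be compared in $H^{3/2}(\Omega_h)$. Let $z_h=\mathcal H_h(\bar\varphi|_{\Gamma_h})$. The function $\bar\varphi-z_h-\varphi_{h,u}$ vanishes on $\Gamma_h$. By (4.8), its Laplacian is at most $C(\varepsilon_h+\|u-\bar u\|_2)$ in $L^2(\Omega_h)$. By (4.1) and (3.2), $\|\bar\varphi\|_{H^1(\Gamma_h)}\le Ch$. Thus (2.5) gives
$$\|\bar\varphi-\bar\varphi_h\|_{H^{3/2}(\Omega_h)}\le Ch,\qquad\|\bar\varphi-z_h-\hat\varphi_h\|_{H^{3/2}(\Omega_h)}\le C\varepsilon_h.$$
The first estimate and (5.1) together contain [9, Theorem 5.1].

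**Example 5.6.** Neither exponent in Theorem 5.2 can be increased. Let $\Omega$ be the unit disk and $\Omega_h$ a regular inscribed polygon with central angle $h$. For $0\le\lambda<1/p$, take
$$a=0,\qquad L(x,y)=-f(x)y,\qquad f=(1-|x|)^{-\lambda}\chi_\Omega,\qquad N=1,\qquad\alpha=0,$$
and $\beta$ large. Then (A2) and (2.9) hold, and $\bar u$ is the constant $(2\pi)^{-1}\int_\Omega f\,dx$. For $\lambda=0$, (A3) also holds and $\bar u=1/2$.

Here $b_h$ does not depend on the control. By (2.6) it is nonnegative, and its integral over $\Gamma_h$ is $\int_{\Omega_h}f\,dx$. By (3.8), $w_h\hat u_h\le b_h$. Since $\int_{\Gamma_h}\rho_h\,d\sigma_h=0$ and $|w_h-1-\rho_h|\le4|\rho_h|^3$, we have $\int_{\Gamma_h}w_h\,d\sigma_h=|\Gamma_h|+O(h^3)$. Therefore
$$\int_{\Gamma_h}w_h(\bar u-\hat u_h)\,d\sigma_h\ge\int_{\Omega\setminus\Omega_h}f\,dx-\bar u\,(2\pi-|\Gamma_h|)-Ch^3.$$
Now $|\Omega\setminus\Omega_h|=\pi h^2/6+O(h^4)$ and $2\pi-|\Gamma_h|=\pi h^2/12+O(h^4)$. Also $f\ge h^{-2\lambda}$ in $\Omega\setminus\Omega_h$. So the right-hand side equals $\pi h^2/8+O(h^3)$ if $\lambda=0$, and is at least $ch^{2-2\lambda}$ if $\lambda>0$. In both cases
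$$\|\bar u-\hat u_h\|_2\ge ch^{2-2\lambda}$$
with $c>0$. The case $\lambda=0$ shows that the exponent $2$ is optimal under (A3). Taking $\lambda$ close to $1/p$ shows that the exponent $2-2/p$ is optimal under (A2).
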